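# Distance Preservation via Resampled Random Projection Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Projection Filters (RPF) defend a convolutional network by redrawing Gaussian filters at every forward pass. Their Johnson-Lindenstrauss guarantee, however, compares two images under the same draw. We ask how much geometry the random channels retain when every image receives its own unknown draw. All our results measure distances modulo the unavoidable channel symmetries, and all our rates are for stride one and a fixed odd kernel size $r\ge3$.

For cyclic convolution on $n\times n$ images with $n$ coprime to $r$, recovering the distances among $m$ images in the unit ball to accuracy $\epsilon$ takes, in the worst case, $\Theta(n^4\epsilon^{-2}\log m)$ Gaussian filters for grayscale images and $\Theta(n^4\epsilon^{-4}\log m)$ for color images. In the same setting, the map from an image to its output distribution has Wasserstein distortion $\Theta(n^2)$ for grayscale and infinite distortion for color. For a fixed number of channels, random signs have distortion $\Theta(n)$, which is optimal among symmetric i.i.d. filters. Enlarging the central sign by any fixed factor makes the distortion independent of $n$, with cyclic or zero padding, and $O(\log m)$ filters then recover all distances exactly.

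## 1. Introduction

Deep networks can be misled by small perturbations of their inputs. One family of defenses makes the network random, so that the attacker does not know which function will be evaluated [14]. Randomness that hides the network from the attacker can also hide the image from the classifier, and a randomized layer therefore needs a guarantee about what it preserves.

Dong and Xu [9] proposed Random Projection Filters with this trade-off in mind. They replace some filters of a convolutional layer with Gaussian ones and rely on two properties. First, such filters preserve the geometry of the inputs, as in the Johnson-Lindenstrauss (JL) lemma. Second, they can be redrawn at each forward pass, so that a perturbation computed for one draw meets another.

These properties describe different experiments. The JL bound compares $F*x$ with $F*y$. Two separate queries to the deployed network produce $F*x$ and $F'*y$ for independent $F$ and $F'$, and the later layers are told neither filter. With a shared draw, $O(\epsilon^{-2}\log m)$ filters suffice for $m$ images of any size, and Gaussian entries and random signs work equally well. It is natural to ask whether any of this survives resampling.

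In this paper, we answer that question for stride-one convolution with a fixed odd kernel size. With cyclic padding and an image side $n$ coprime to the kernel size, the worst-case number of Gaussian filters grows as $n^4$, and we determine its dependence on $n$, $m$ and $\epsilon$ up to constants. In that setting the choice of distribution also matters: Gaussian entries separate every pair of images the least, and no symmetric i.i.d. choice has distortion bounded in $n$. We then give a simple repair. Random signs with a slightly heavier center have bounded distortion for every image size, with a constant that depends on the kernel, the center weight and the number of channels. Our results concern the information carried by the random channels. They do not certify or refute the robustness of a trained network.

## 2. Related Work

### 2.1. Random Filters

Nachum *et al.* [17] proved a JL lemma for random convolutions, and Dong and Xu [9] considered layers that mix random and trained filters. Distance preservation also motivates random convolutions in data augmentation [21] and in more recent defenses [8]. Daniely and Mehalel [7] bound the singular values of random convolutional layers. All of these guarantees concern one common draw. For dense projections with a common draw, Achlioptas [2] showed that signs can replace Gaussian entries. Attacks that average over draws [4] address a different issue, namely whether resampling hides the gradient.

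### 2.2. Recovery under Unknown Filters

Our decoder faces a multichannel blind deconvolution problem. Existing guarantees assume a sufficiently rich signal, a subspace model, or an invertible kernel [12, 13, 16]. Our main theorems make no such assumption on the image.

The closest work is that of Abbe *et al.* [1], who recover a signal from randomly shifted copies. Their second moment is the same average of shifted rank-one matrices that appears here, and they show that a distinguished shift probability permits recovery. This is a precedent for our central weight. They assume one channel with nonvanishing Fourier transform, and their stability constant depends on the signal.

Amir *et al.* [3] and Balan and Tsoukanis [5] derive bi-Lipschitz bounds from injectivity for Gram matrices and finite-group invariants, respectively, in a fixed dimension. Our concern is how the constant grows with the image size. Exact identifiability of non-Gaussian mixtures is classical [11], with a separate literature for finite alphabets [6]. Lemma 1 in the supplementary material is a quantitative form of it that needs no conditioning assumption.

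## 3. Methodology

### 3.1. Preliminaries

**Random Filters** Fix an odd $r\ge3$ and let $n\ge\max\{r,9\}$. An image $x=(x_1,\dots,x_d)$ has $d$ channels in $\mathbb R^{n\times n}$, and $\|x\|$ is its Euclidean norm. Let $S=\{-\frac{r-1}2,\dots,\frac{r-1}2\}^2$ and $(T_ax_c)(p)=x_c(p+a)$. With cyclic padding, positions are read modulo $n$. With zero padding, pixels outside the image are zero. A random filter acts by

$$F*x=\sum_{a\in S}\sum_{c=1}^d\alpha_a\,\xi_{a,c}\,T_ax_c. \tag{1}$$

The $k=r^2d$ entries $\xi_{a,c}$ are i.i.d. from a symmetric distribution $\nu$ of variance one. The weights are $\alpha_a=\alpha$ for $a\ne0$ and $\alpha_0=\lambda\alpha$, where $\lambda\ge1$ and $\sum_a\alpha_a^2=1$. RPF is the case of Gaussian $\nu$ and $\lambda=1$. A *draw* consists of $N_r$ independent filters.

With cyclic padding, $\mathbb E\|F*x\|^2=\|x\|^2$. For Gaussian or bounded entries, Bernstein's inequality then gives the shared-draw rate $O(\epsilon^{-2}\log m)$.

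**Channel Symmetry** The law of $F*x$ is unchanged when the channels are permuted or negated. For Gaussian $\nu$, it is unchanged by every orthogonal mixing of the channels. The most we can hope to recover is therefore

$$\rho(x,y)=\min_{O\in\Gamma}\|x-Oy\|, \tag{2}$$

where $\Gamma$ is the orthogonal group $O(d)$ for Gaussian $\nu$ and the group of signed permutations otherwise. We write $\rho_O\le\rho_\pm$ for the two versions when necessary.

**Number of Filters** Each of $m$ images passes through its own independent draw. A decoder sees all outputs but no filters. Let $N^*$ be the least $N_r$ for which some decoder, for every $m$-tuple of images of norm at most one, estimates all pairwise values of $\rho$ within $\epsilon$ with probability at least $2/3$.

**Distortion** Let $D(x,y)$ be the 2-Wasserstein distance between the laws of $F*x$ and $F*y$. Thus $D(x,y)^2$ is the least value of $\mathbb E\|Z-Z'\|^2$ over couplings of these laws. Using a common filter after aligning the channels shows that $D\le\rho$. The distortion is

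$$\Delta=\sup_{\rho(x,y)>0}\frac{\rho(x,y)}{D(x,y)}. \tag{3}$$

This quantity limits the rest of the network. If $f$ is $L$-Lipschitz and $Z(x)=N_r^{-1/2}(F_l*x)_{l\le N_r}$, then coupling each channel optimally gives

$$\|\mathbb Ef(Z(x))-\mathbb Ef(Z(y))\|\le L\,D(x,y)$$

for every $N_r$.

### 3.2. Resampled Gaussian Filters

We first determine the price of resampling for RPF itself. All proofs are in the supplementary material.

**Theorem 1.** *Let $\nu$ be Gaussian, $\lambda=1$, and the padding cyclic. Let $m\ge2$ and $0<\epsilon\le1/10$. If $\gcd(n,r)>1$, then $N^*=\infty$. If $\gcd(n,r)=1$, then*

$$c\,\frac{n^4\log m}{\epsilon^{2q}}\le N^*\le Cr^4\,\frac{n^4\log m}{\epsilon^{2q}},\qquad q=\min\{d,2\}, \tag{4}$$

*where $c,C>0$ are absolute constants.*

A Gaussian channel depends on the image only through its covariance, which averages pixel inner products over the filter window. This average nearly erases the phase of a texture whose period is close to $r$, by a factor of order $1/n$ along each axis. Detecting a change of order $n^{-2}$ takes order $n^4$ samples. In a color image, a faint second channel of size $\epsilon$ can change the covariance by only $\epsilon^2/n^2$, which explains the second exponent.

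### 3.3. Choice of the Filter Distribution

Write $F*x=U\xi$ and $F*y=V\xi'$, where $U$ and $V$ have columns $\alpha_aT_ax_c$ and $\alpha_aT_ay_c$. Every coupling of the outputs lifts to a coupling of $\xi$ and $\xi'$, and $\mathbb E\xi'\xi^\top$ has operator norm at most one. This gives Gelbrich's bound [10],

$$D(x,y)\ge\min_{O\in O(k)}\|V-UO\|_F, \tag{5}$$

with equality for Gaussian $\nu$. Gaussian entries thus minimize $D$ for every pair of images. The next theorem shows how much can be gained by changing them.

**Theorem 2.** *Let the padding be cyclic, $\lambda=1$, and $\gcd(n,r)=1$.*

*(a) For Gaussian $\nu$, we have $n^2/57\le\Delta\le2r^2n^2$ if $d=1$, and $\Delta=\infty$ if $d\ge2$. The last conclusion holds for every $\lambda\ge1$.*

*(b) For every $\nu$, we have $\Delta\ge n/(\pi\sqrt r)$.*

*(c) For finitely supported $\nu$, such as random signs, we have $\Delta\le Cn$, where $C$ depends only on $r,d,\nu$.*

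Part (b) comes from exchangeability. Shifting a nearly periodic image almost permutes the terms of Eq. 1, and i.i.d. coefficients cannot detect a permutation. Part (c) shows that finitely supported distributions lose no more than this.

### 3.4. Center-Weighted Sign Filters

Theorem 2 suggests using discrete entries and making one position of the filter recognizable. Together these changes remove the dependence on image size.

**Theorem 3.** *Let $\nu$ be finitely supported and $\lambda>1$. With cyclic or zero padding, and with no coprimality assumption,*

$$\Delta\le C\,\frac{\lambda}{\lambda-1}, \tag{6}$$

*where $C$ depends only on $r,d,\nu$.*

It remains to pass from distributions to a single draw. Let $\mu=\nu^{\otimes k}$, with finite support $\mathcal A$, and let $\beta$ be the least positive value of $\mu(A)-\mu(B)$ over $A,B\subseteq\mathcal A$. Call a draw *balanced* if, for every $A\subseteq\mathcal A$, the fraction of its coefficient vectors in $A$ differs from $\mu(A)$ by less than $\beta/2$.

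> **Algorithm 1** Decoding without the filters
>
> **Input:** Observed channels $z_1,\dots,z_{N_r}$.
>
> Minimize $\max_l\|z_l-F'_l*y\|$ over balanced draws $F'$ and images $y$.
>
> **Output:** A minimizing image $\tilde x$.

**Theorem 4.** *Let $\nu$ be finitely supported and $\Delta<\infty$. There is a constant $C$, depending only on $r,d,\nu$, with the following property. If $0<\delta<1$ and $N_r\ge C\log(2/\delta)$, then with probability at least $1-\delta$ over the draw, Algorithm 1 satisfies*

$$\rho(\tilde x,x)\le2\Delta\max_l\|z_l-F_l*x\| \tag{7}$$

*simultaneously for all images $x$ and all observations $z$.*

The image and the corruption of the features may thus be chosen by an attacker who knows the draw. Taking exact observations and $\delta=1/(3m)$ gives $N^*=O(\log m)$, even for $\epsilon=0$. Table 1 collects the results.

Table 1. Resampled filters with cyclic padding, fixed $r$, and $\gcd(n,r)=1$. The last two rows also fix $d,\nu,\lambda$ and use the larger distance $\rho_\pm$.

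| Filters | Distortion $\Delta$ | Number of filters $N^*$ |
|---|---|---|
| RPF, $d=1$ | $\Theta(n^2)$ | $\Theta(n^4\epsilon^{-2}\log m)$ |
| RPF, $d\ge2$ | $\infty$ | $\Theta(n^4\epsilon^{-4}\log m)$ |
| Finite support, $\lambda=1$ | $\Theta(n)$ | $O(\log m)$ |
| Finite support, $\lambda>1$ | $O(1)$ | $O(\log m)$ |

## 4. Case Studies

We now examine standard layers and less extreme images. These are exact calculations, and we report no training experiments.

### 4.1. Results on the CIFAR Layer

The usual first layer of a CIFAR network has $r=3$, $n=32$, $d=3$ and zero padding. Call two unit-norm images *twins* if $\rho(x,y)=\sqrt2$ but $F*x$ and $F*y$ have the same law. No number of random filters distinguishes twins.

**Proposition 1.** *Let $r=3$ and $\lambda=1$, with zero padding. Twins exist for every $\nu$ if $n\equiv2\pmod3$, in particular for $n=32$. For Gaussian $\nu$ and $d\ge2$, they exist for every $n$.*

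### 4.2. Results on Textured Images

Our hard cyclic examples have few Fourier components. Images with well-conditioned shifts behave much better, as the subspace method for blind deconvolution [16] suggests.

**Proposition 2.** *Let the padding be cyclic and $\lambda=1$. Suppose that the matrix with columns $T_bx_c$, for $b\in S-S$ and $c\le d$, has full column rank and condition number $\chi$. Then, for every $\nu$ and every image $y$,*

$$\rho_O(x,y)\le4\chi\sqrt r\,D(x,y). \tag{8}$$

### 4.3. Ablation Study

**Distribution and Central Weight** Neither change in Theorem 3 suffices alone. Theorem 2(a) excludes center-weighted Gaussian filters on color images, and Theorem 2(b) excludes equally weighted signs.

**Trained Filters** A layer with at least $d$ trained filters can copy its input, so our lower bounds need not apply to a complete hybrid layer. They show that resampled RPF channels cannot be relied on to supply the geometry. With fewer than $d$ trained filters, dimension counting gives a nonzero $x$ that all of them annihilate. The whole layer then confuses $x$ with $-x$, however large $N_r$ is.

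**Stride** Stride one is essential. With stride two, as in the usual first ImageNet layer, multiplying any image by $(-1)^{p_1+p_2}$ only changes signs of the terms in Eq. 1. The output law is then unchanged for every $\nu$ and $\lambda$.

**Constants** The constants in Theorems 2(c), 3 and 4 come from finite enumerations and may be very large. Algorithm 1 is an exhaustive search. We do not know whether the dependence on $r^2d$ can be made polynomial.

## 5. Conclusion

In this paper, we studied the JL property of random projection filters under independent draws. For stride-one cyclic convolution with a fixed odd kernel size coprime to the image side, we determined the worst-case number of Gaussian filters and the optimal order of distortion among symmetric i.i.d. filters. Both grow with the image size. Sign filters with a heavier center avoid this growth and allow stable recovery, up to channel signs and order, from a single unknown draw.

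## References

[1] E. Abbe, T. Bendory, W. Leeb, J. M. Pereira, N. Sharon, and A. Singer. Multireference alignment is easier with an aperiodic translation distribution. *arXiv:1710.02793*, 2017.

[2] D. Achlioptas. Database-friendly random projections: Johnson-Lindenstrauss with binary coins. *J. Comput. Syst. Sci.*, 2003.

[3] T. Amir, T. Bendory, N. Dym, and D. Edidin. The stability of generalized phase retrieval problem over compact groups. *arXiv:2505.04190*, 2025.

[4] A. Athalye, N. Carlini, and D. Wagner. Obfuscated gradients give a false sense of security. In *ICML*, 2018.

[5] R. Balan and E. Tsoukanis. G-invariant representations using coorbits: Bi-Lipschitz properties. Preprint, 2023.

[6] M. Behr and A. Munk. Identifiability for blind source separation of multiple finite alphabet linear mixtures. *IEEE Trans. Inf. Theory*, 2017.

[7] A. Daniely and I. Mehalel. Most convolutional networks suffer from small adversarial perturbations. *arXiv:2602.03415*, 2026.

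[8] J. Dhar *et al.* Certified vs. empirical adversarial robustness via hybrid convolutions with attention stochasticity. *arXiv:2605.01519*, 2026.

[9] M. Dong and C. Xu. Adversarial robustness via random projection filters. In *CVPR*, 2023.

[10] M. Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Math. Nachr.*, 1990.

[11] A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

[12] K. Lee, N. Tian, and J. Romberg. Fast and guaranteed blind multichannel deconvolution under a bilinear system model. *arXiv:1610.06469*, 2016.

[13] Y. Li and Y. Bresler. Multichannel sparse blind deconvolution on the sphere. *arXiv:1805.10437*, 2018.

[14] X. Liu, M. Cheng, H. Zhang, and C.-J. Hsieh. Towards robust neural networks via random self-ensemble. In *ECCV*, 2018.

[15] L. Mirsky. Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.*, 1960.

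[16] E. Moulines, P. Duhamel, J.-F. Cardoso, and S. Mayrargue. Subspace methods for the blind identification of multichannel FIR filters. *IEEE Trans. Signal Process.*, 1995.

[17] I. Nachum, J. Hązła, M. Gastpar, and A. Khina. A Johnson-Lindenstrauss framework for randomly initialized CNNs. In *ICLR*, 2022.

[18] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[19] R. T. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Commun. Math. Phys.*, 1970.

[20] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.

[21] Z. Xu, D. Liu, J. Yang, C. Raffel, and M. Niethammer. Robust and generalizable visual representation learning via random convolutions. In *ICLR*, 2021.

## Supplementary Material

We write $\|\cdot\|_1$ for the nuclear norm, $\|\cdot\|_F$ for the Frobenius norm, and $T=T_{(1,0)}$.

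### A. Proof of Theorem 1

**Covariance** Put $K_x=\sum_cx_cx_c^\top$. The covariance of $F*x$ is

$$\Sigma_x=\Phi(K_x),\qquad\Phi(K)=\sum_a\alpha_a^2T_aKT_a^\top.$$

With cyclic padding and in the unitary Fourier basis, $\Phi$ multiplies the entry $(\omega,\omega')$ by $w(\omega-\omega')$, where $w(\omega)=\sum_a\alpha_a^2\cos(2\pi a\cdot\omega/n)$. For $\lambda=1$,

$$w(\omega)=\phi(\omega_1)\phi(\omega_2),\qquad\phi(j)=\frac{\sin(\pi rj/n)}{r\sin(\pi j/n)},\quad\phi(0)=1.$$

Assume $\gcd(n,r)=1$ until the last paragraph of this section. Multiplication by $r$ permutes the nonzero residues, so $\phi$ never vanishes. Using $\sum_{j=1}^{n-1}\sin^{-2}(\pi j/n)=(n^2-1)/3$, we obtain

$$\Lambda:=\sum_\omega w(\omega)^{-2}\le\Big(1+\frac{r^2(n^2-1)}3\Big)^2\le r^4n^4. \tag{9}$$

We need two comparisons between $\rho$ and $K$. Let $X,Y$ have the channels of $x,y$ as columns. Then $\rho_O^2=\|x\|^2+\|y\|^2-2\|X^\top Y\|_1$, and

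$$\|X^\top Y\|_1=\|K_x^{1/2}K_y^{1/2}\|_1\ge\operatorname{tr}K_x^{1/2}K_y^{1/2}.$$

The Powers-Størmer inequality [19] states that $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_1$ for positive semidefinite $A,B$. Hence

$$\rho_O(x,y)^2\le\|K_x-K_y\|_1. \tag{10}$$

For $d=1$, computing the two eigenvalues of $xx^\top-yy^\top$ gives

$$\|K_x-K_y\|_1=\|x-y\|\,\|x+y\|\ge\rho(x,y)\sqrt{\|x\|^2+\|y\|^2}. \tag{11}$$

**Upper Bound** From $B$ output channels $z_l$, form $\tilde K=\Phi^{-1}(B^{-1}\sum_lz_lz_l^\top)$. Let $M$ be $\tilde K-K_x$ in the Fourier basis. Put $p_\omega=\mathbb E|\hat z_l(\omega)|^2$, so that $\sum_\omega p_\omega=\|x\|^2$. Gaussianity gives $\mathbb E|\hat z_l(\omega)|^4\le3p_\omega^2$, and therefore

$$\mathbb E|M_{\omega\omega'}|^2\le\frac{3p_\omega p_{\omega'}}{B\,w(\omega-\omega')^2}.$$

The nuclear norm is at most the sum of the Euclidean norms of the rows. By Jensen and Cauchy-Schwarz,

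$$\mathbb E\|M\|_1\le\sqrt{\frac3B}\sum_\omega\sqrt{p_\omega}\Big(\sum_{\omega'}\frac{p_{\omega'}}{w(\omega-\omega')^2}\Big)^{1/2}\le\sqrt{\frac{3\Lambda}B}\,\|x\|^2.$$

Let $\tilde x$ minimize $\|K_{\tilde x}-\tilde K\|_1$ over the unit ball. By Markov's inequality, with probability at least $3/4$,

$$\|K_{\tilde x}-K_x\|_1\le8\sqrt{3\Lambda/B}\,\|x\|^2.$$

Take $B=\lceil C\Lambda\epsilon^{-2q}\rceil$. Eq. 11 for $d=1$, or Eq. 10 for $d\ge2$, then gives $\rho(\tilde x,x)\le\epsilon/6$.

We amplify by the median trick [18]. With $O(\log m)$ disjoint groups of channels, Hoeffding's inequality shows that more than half the estimates have this accuracy, except with probability $1/(3m)$. On that event some estimate lies within $\epsilon/3$ of more than half the estimates, and any such estimate lies within $\epsilon/2$ of $x$. A union bound over the images, the triangle inequality and Eq. 9 prove the upper bound.

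**Hard Pairs** For a frequency with $2\omega\ne0$, put

$$u_\theta(p)=\frac{\sqrt2}n\cos(2\pi\omega\cdot p/n+\theta).$$

The vectors $u_0,u_{\pi/2}$ are orthonormal, and $T_a$ rotates their plane by $2\pi\omega\cdot a/n$. Conjugation by a rotation turns a traceless symmetric $2\times2$ matrix by twice the angle. Thus a unit image with all channels in this plane has, on the plane,

$$\Sigma_x=\tfrac12I+\gamma\big(K_x-\tfrac12I\big),\qquad\gamma=w(2\omega).$$

Its eigenvalues are at least $\kappa=(1-|\gamma|)/2$.

For centered Gaussians with covariances $A,B\succeq\kappa I$, where $\kappa>0$, the sum of the two KL divergences is $\frac12\operatorname{tr}((A-B)B^{-1}(A-B)A^{-1})$. Their Wasserstein distance is at most $\|A^{1/2}-B^{1/2}\|_F\le\|A-B\|_F/(2\sqrt\kappa)$. For two such images it follows that

$$\mathrm{KL}(F*y\,\|\,F*x)\le\frac{\gamma^2\|K_x-K_y\|_F^2}{2\kappa^2},\qquad D(x,y)\le\frac{|\gamma|\,\|K_x-K_y\|_F}{2\sqrt\kappa}. \tag{12}$$

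For $0<t\le1/2$, let $x=(u_0,0,\dots,0)$ and

$$y=\begin{cases}\sqrt{1-t^2}\,u_0+t\,u_{\pi/2},&d=1,\\ (\sqrt{1-t^2}\,u_0,\ t\,u_{\pi/2},0,\dots,0),&d\ge2.\end{cases}$$

Mixing the channels of $x$ creates no component along $u_{\pi/2}$. Hence

$$\rho(x,y)\ge t,\qquad\|K_x-K_y\|_F=\sqrt2\,t^q. \tag{13}$$

Now choose integers $s,j$ with $rs=1+jn$, so that $s/n=j/r+1/(rn)$. Since $j$ is coprime to $r$ and $r\ge3$ is odd, both $s/n$ and $2s/n$ are at least $1/(2r)$ from the integers. Consequently,

$$|\sin(\pi s/n)|\ge1/r,\qquad|\sin(2\pi s/n)|\ge1/r. \tag{14}$$

It follows that $|\phi(2s)|\le2\pi/n$. For $\omega=(s,s)$ we get $0<\gamma\le40/n^2<1/2$ and $\kappa\ge1/4$.

**Lower Bound** Take $t=3\epsilon$. Let $P$ be the law of the observations when all $m$ images equal $x$. For $2\le i\le m$, let $P_i$ be the law when only the $i$-th image is changed to $y$. Let $E_i$ be the event that, among the estimated distances to the first image, exactly the $i$-th exceeds $\epsilon$.

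These events are disjoint. A valid decoder has $P_i(E_i)\ge2/3$ and $\sum_iP(E_i)\le1/3$, so some $i$ has $P(E_i)\le1/(3(m-1))$. By Eqs. 12 and 13 and data processing,

$$16N_r\gamma^2(3\epsilon)^{2q}\ge\mathrm{KL}(P_i\|P)\ge\mathrm{kl}\Big(\frac23,\frac1{3(m-1)}\Big)\ge\frac13\log m.$$

Here the binary divergence $\mathrm{kl}$ equals $\frac13\log2$ for $m=2$ and is at least $\frac13\log(4(m-1)^2/3)$ for $m\ge3$. Since $\gamma\le40/n^2$, the lower bound follows.

**Common Divisors** If $g=\gcd(n,r)>1$, let $x$ be the normalized indicator of $p_1\equiv0\pmod g$ in one channel, and let $y=Tx$. Their supports are disjoint, so $\rho(x,y)=\sqrt2$. Since $T^rx=x$, the lists $(T_ax)_{a\in S}$ and $(T_ay)_{a\in S}$ agree up to order. The output laws coincide, and $N^*=\infty$. ∎

### B. Proof of Theorem 2

**Part (a)** For $d=1$, Eqs. 12 and 13 give $\Delta\ge1/(\sqrt2\gamma)\ge n^2/57$. Conversely, an optimal coupling $(Z,Z')$ gives

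$$\|\Sigma_x-\Sigma_y\|_F\le\mathbb E\big[\|Z-Z'\|(\|Z\|+\|Z'\|)\big]\le D(x,y)(\|x\|+\|y\|).$$

Every $|w(\omega)|$ is at least $\Lambda^{-1/2}$, and $K_x-K_y$ has rank at most two. By Eq. 11,

$$\|\Sigma_x-\Sigma_y\|_F\ge\frac{\|K_x-K_y\|_1}{\sqrt{2\Lambda}}\ge\frac{\rho(x,y)(\|x\|+\|y\|)}{2\sqrt\Lambda}.$$

Thus $\Delta\le2\sqrt\Lambda\le2r^2n^2$.

For $d\ge2$ and any $\lambda$, use the hard pair with $\omega=(1,0)$. All weights are positive, so $|\gamma|<1$. Then $D=O(t^2)$ and $\rho\ge t$ as $t\to0$, which gives $\Delta=\infty$.

**Part (b)** Let $v(p)=\cos(2\pi sp_1/n)$, with $s$ as in Eq. 14. Let $x$ equal $1+v$ in one channel and zero in the others, and put $y=Tx$. Both images are nonnegative, so

$$\rho(x,y)=\|Tv-v\|=2|\sin(\pi s/n)|\,\|v\|\ge2\|v\|/r.$$

The windows $S$ and $S+(1,0)$ share $r^2-r$ positions. Give each shared position the same coefficient in both sums. Pair the remaining positions at displacement $(r,0)$, again with equal coefficients. This coupling gives

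$$D(x,y)^2\le\frac1r\|T^rv-v\|^2=\frac4r\sin^2(\pi/n)\|v\|^2.$$

Hence $\Delta\ge n/(\pi\sqrt r)$.

Part (c) and Theorem 3 rest on the following lemma.

**Lemma 1.** *Let $\nu$ be finitely supported, and let $\xi_1,\dots,\xi_k$ be i.i.d. from $\nu$. There is a constant $C_1$, depending only on $k,\nu$, with the following property. Let $u_i,v_i$ be vectors in a Euclidean space of any dimension, and let $D$ be the 2-Wasserstein distance between $\sum_i\xi_iu_i$ and $\sum_i\xi_iv_i$. Then some permutation $\psi$ and signs $\sigma_i$ satisfy*

$$\max_i\|u_i-\sigma_iv_{\psi(i)}\|\le C_1D.$$

*Proof.* We first recall why the law of a scalar sum $\sum_i\xi_it_i$ determines the multiset $\{|t_i|\}$. If the law is a point mass, all $t_i$ vanish. Otherwise, the gap between its two largest atoms is the corresponding gap for $\nu$ times the least nonzero $|t_i|$. Remove that term by dividing moment generating functions, and repeat.

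Let $U,V$ have columns $u_i,v_i$. Then $D^2$ is the minimum of $\mathbb E\|U\xi-V\xi'\|^2$ over the couplings of $\mu=\nu^{\otimes k}$ with itself. These couplings form a polytope depending only on $k,\nu$, and the minimum is attained at a vertex. It suffices to find a constant for each of the finitely many vertices.

Fix a vertex with support $E$ and least positive mass $b$. If it is optimal, then

$$\|U\xi-V\xi'\|\le D/\sqrt b\qquad\text{for all }(\xi,\xi')\in E. \tag{15}$$

Let $L\subseteq\mathbb R^k\oplus\mathbb R^k$ be spanned by the vectors $(\xi,-\xi')$ with $(\xi,\xi')\in E$. Write $e_i,f_i$ for the standard bases of the two summands, and use bars for images in the quotient by $L$. Under the coupling, $\sum_i\xi_i\bar e_i=\sum_i\xi'_i\bar f_i$ almost surely.

Choose a linear functional $\ell$ on the quotient that is injective on the finite set $\{\pm\bar e_i,\pm\bar f_i\}$. By the scalar case, the multisets $\{|\ell(\bar e_i)|\}$ and $\{|\ell(\bar f_i)|\}$ agree. Hence $e_i-\sigma_if_{\psi(i)}\in L$ for a permutation $\psi$ and signs $\sigma_i$.

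Each of these vectors is a linear combination of the spanning vectors $(\xi,-\xi')$, with coefficients depending only on the vertex. Apply the linear map $e_i\mapsto u_i$, $f_i\mapsto v_i$ and use Eq. 15. ∎

**Part (c)** Lemma 1 gives a bijection $(a,c)\mapsto(b,c')$ of $S\times\{1,\dots,d\}$ such that $T_ax_c$ and $T_by_{c'}$ agree up to sign and error $\eta=C_1rD(x,y)$.

Form a graph with vertices $(p,z)$, where $p\in\mathbb Z_n^2$ and $z$ is one of the $2d$ formal names $x_c,y_c$. For every matched pair and every $p$, join $(p+a,x_c)$ to $(p+b,y_{c'})$. Label $(p,z)$ by the vector $T_pz$. Cyclic shifts are isometries, so adjacent labels agree up to sign and error $\eta$.

Translations act on the connected components. In the real vector space with these components as a basis, put

$$A=\sum_c[(0,x_c)],\qquad B=\sum_c[(0,y_c)].$$

Let $W=\sum_{a\in S}a$ in the group algebra $\mathbb R[\mathbb Z_n^2]$. The matching gives $WA=WB$. The Fourier coefficients of $W$ are $r^2w(\omega)\ne0$, so $W$ is invertible and $A=B$. Thus there is a permutation $c\mapsto c^*$ for which $(0,x_c)$ is connected to $(0,y_{c^*})$.

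It remains to find short connecting paths. Forgetting $p$ gives a multigraph with $2d$ vertices and $k$ edges. Crossing an edge changes $p$ by $b-a$, or by its negative in the reverse direction. Take a spanning tree of the component of $x_c$, rooted at $x_c$. Each edge in that component defines a closed walk at the root, of length at most $4d$.

The displacement of any walk from $x_c$ to $y_{c^*}$ is that of the tree path plus an integer combination of the displacements of these closed walks. In $\mathbb Z_n^2$ the coefficients can be reduced to $\{0,\dots,n-1\}$. There is therefore a walk with the same displacement and length at most $2d+4dk(n-1)\le4dkn$. Summing the errors along these walks gives

$$\rho_\pm(x,y)\le\sqrt d\cdot4dkn\,\eta.\qquad∎$$

### C. Proof of Theorem 3

Call two lists *$\eta$-matched* if a bijection pairs their entries up to sign and error $\eta$. By Lemma 1, the lists $(\alpha_aT_ax_c)$ and $(\alpha_aT_ay_c)$ are $C_1D(x,y)$-matched. We show by induction on the number of channels that an $\eta$-matching implies

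$$\rho_\pm(x,y)\le C_{r,d}\,\frac{\lambda}{\lambda-1}\,\eta.$$

There is nothing to prove for zero channels. We use only that $\alpha_0\ge1/r$, that $T_0$ is the identity, and that every $T_a$ is a contraction. These facts hold for both paddings.

By symmetry, assume that $x_1$ has the largest norm among all channels of both images. Let $\alpha_0x_1$ be matched with $\alpha_bT_by_c$.

If $b\ne0$, then $\alpha_0\|x_1\|\le(\alpha_0/\lambda)\|x_1\|+\eta$. Every channel therefore has norm at most $r\eta\lambda/(\lambda-1)$, and the claim follows.

If $b=0$, then $x_1$ and $y_c$ agree up to sign and error $\eta/\alpha_0\le r\eta$. Consequently $\alpha_aT_ax_1$ and $\alpha_aT_ay_c$ agree up to sign and error $\eta$ for every $a$.

Delete these two channels and repair the matching as follows. Start from a remaining entry of the first list and apply the matching. Whenever this reaches a deleted entry $(a,c)$, jump to entry $(a,1)$ of the first list and apply the matching again. Both operations are injective, so the resulting paths are disjoint and make at most $r^2$ jumps. The remaining lists are thus $(2r^2+1)\eta$-matched, and the induction hypothesis completes the proof. ∎

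### D. Proof of Theorem 4

By Hoeffding's inequality and a union bound, a draw fails to be balanced with probability at most $2^{|\mathcal A|+1}e^{-N_r\beta^2/2}$. This is at most $\delta$ for a suitable $C$. Fix a balanced draw, an image $x$ and observations $z$, and put $\tau=\max_l\|z_l-F_l*x\|$.

The minimum in Algorithm 1 is attained, since it is the distance to a finite union of linear subspaces. The true pair $(F,x)$ is a candidate. The minimizing pair therefore satisfies $\|F_l*x-F'_l*\tilde x\|\le2\tau$ for every $l$.

Let $U,V$ be the matrices of Section 3.3 for $x,\tilde x$, and define

$$R=\{(\xi,\xi')\in\mathcal A^2:\|U\xi-V\xi'\|\le2\tau\}.$$

For $A\subseteq\mathcal A$, let $R(A)$ be its set of neighbors. If the coefficients of $F_l$ lie in $A$, then those of $F'_l$ lie in $R(A)$. Both draws are balanced, so $\mu(A)-\mu(R(A))<\beta$. The definition of $\beta$ forces $\mu(A)\le\mu(R(A))$.

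The finite form of Strassen's theorem [20] states that these inequalities, for all $A$, imply the existence of a coupling of $\mu$ with itself supported on $R$. Hence $D(x,\tilde x)\le2\tau$, and $\rho(x,\tilde x)\le2\Delta\tau$. ∎

### E. Proofs of the Propositions

**Proposition 1** Number the columns $1,\dots,n$. If $n\equiv2\pmod3$, take the indicators of the columns congruent to $1$ and to $2$ modulo $3$, in one channel. They have equal norms and disjoint supports. The padding columns $0$ and $n+1$ are multiples of $3$, so zero padding agrees with the periodic continuation of both patterns. The three horizontal shifts of either pattern are the indicators of the three residue classes. The terms of Eq. 1 thus agree up to order, and the normalized images are twins.

For the second claim, let $h_j$ be the indicator of column $j$. Take

$$x=(h_1+h_{n-1},\ h_2-h_n),\qquad y=(h_1-h_{n-1},\ h_2+h_n),$$

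with any further channels zero. Every channel of $x$ is orthogonal to every channel of $y$, so the normalized images have $\rho=\sqrt2$. Moreover $K_x-K_y=2(M+M^\top)$, where $M=h_1h_{n-1}^\top-h_2h_n^\top$. Summing either outer product over the three horizontal shifts gives $h_1h_{n-1}^\top+h_2h_n^\top$. Hence $\Phi(M)=0$, and the Gaussian output laws coincide. ∎

**Proposition 2** Let $X$ be the matrix in the statement, let $Y$ have the channels of $y$ as columns, and write $D=D(x,y)$. Take an optimal $O$ in Eq. 5, and apply $T_{-a}$ to the columns of $V-UO$ belonging to position $a$. This yields matrices $H_a$ with $d$ orthonormal columns such that

$$\frac1{r^2}\sum_{a\in S}\|Y-XH_a\|_F^2\le D^2.$$

Each $H_a$ consists of $d\times d$ blocks $H_a(b)$ for $b\in S-S$, and $H_a(b)=0$ when $a+b\notin S$.

Let $\bar H$ be the mean of the $H_a$, and put $v^2=r^{-2}\sum_a\|H_a-\bar H\|_F^2$. The bias-variance identity gives

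$$\|Y-X\bar H\|_F\le D,\qquad v\le D/\sigma_{\min}(X).$$

For $b\ne0$, the block $H_a(b)$ vanishes for at least a fraction $1/r$ of the positions $a$. Hence $\sum_{b\ne0}\|\bar H(b)\|_F^2\le rv^2$.

Some $H_a$ is within $v$ of $\bar H$. Erasing the noncentral blocks of $\bar H$ therefore leaves a matrix within $(1+\sqrt r)v$ of one whose singular values all equal one. Singular values are 1-Lipschitz from the Frobenius norm to the Euclidean norm [15], so $\bar H(0)$ is within $(1+\sqrt r)v$ of an orthogonal matrix. Combining the three errors,

$$\rho_O(x,y)\le D+\sigma_{\max}(X)(1+2\sqrt r)v\le4\chi\sqrt r\,D.\qquad∎$$
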